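# Optimal Sample Complexity of Learning Stackelberg Equilibria in General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader who learns from noisy rewards must predict both how her follower will respond and what that response is worth to her. For bandit-RL games, Bai, Jin, Wang and Xiong showed that $\tilde O(H^5S^2AB/\varepsilon^2)$ episodes suffice to learn a Stackelberg equilibrium up to an unavoidable gap, and they asked for the optimal rate. We prove that for polynomially small $\varepsilon$ the rate is $\Theta(H^3SAB\log(1/\delta)/\varepsilon^2)$, with no hidden logarithms, and that a polynomial-time algorithm attains it. For bandit games the rate is $\Theta(AB\log(1/\delta)/\varepsilon^2)$. We then show that the linear dependence on $S$ fails once the leader commits to a Markov policy. In that setting $\Omega(H^3S^2AB/\varepsilon^2)$ episodes are necessary even when both rewards are known, and we give a matching upper bound.

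## 1 Introduction

A regulator who sets a tax moves first, and those affected then pursue their own interests. The regulator's best commitment is the Stackelberg equilibrium. Learning it from noisy play is delicate, because two responses that are almost tied for the follower may be far apart for the leader.

Bai, Jin, Wang and Xiong [1] measured this obstruction by a quantity $\mathsf{gap}_\varepsilon$ and learned commitments that are optimal up to $\mathsf{gap}_\varepsilon+\varepsilon$. In their *bandit-RL games*, each of $A$ leader actions selects a Markov decision process (MDP) with $S$ states, $B$ actions and horizon $H$. They proved an upper bound of $\tilde O(H^5S^2AB/\varepsilon^2)$ episodes for $\varepsilon=O(1/H^2S^2)$, and a lower bound of $\Omega(AB/\varepsilon^2)$. They left open the optimal rate, especially its dependence on $S$, and the extension to general Markov games.

Later work on constrained MDPs [2] implies $\tilde O(H^3SAB/\varepsilon^2)$ by a short reduction, so we regard that as the bound to beat. Our results are the following, where $\delta$ is the failure probability.

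- **Bandit games** (Section 3). The sample complexity is $\Theta(AB\log(1/\delta)/\varepsilon^2)$.
- **Bandit-RL games** (Section 4). The sample complexity is $\Theta(H^3SAB\log(1/\delta)/\varepsilon^2)$, up to absolute constants. This holds in the accuracy range of [1], narrowed by a logarithmic factor.
- **Markov games** (Section 5). If the leader also acts inside the MDP, $\Omega(H^3S^2AB/\varepsilon^2)$ episodes are necessary. This is a factor $S$ above the bound inherited from single-agent learning. It is tight up to constants for small $\varepsilon$ and $S\ge\log(HAB)$.

### 1.1 Related work

**Stackelberg equilibria from noisy rewards.** Gan et al. [5] strengthen the utility guarantee of [1] for simultaneous matrix games, using $O(AB\log(AB/\delta)/\varepsilon^2)$ samples. Zhong et al. [6] mainly treat Markov games with myopic followers. Their extension to unknown rewards has cost quadratic in $S$.

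**Single-agent and constrained MDPs.** Zhang et al. [4] obtain the single-reward rate $\tilde O(H^3SB/\varepsilon^2)$ for all $\varepsilon$. Liu, Li and Yang [2] match it under a constraint that may be violated by $\varepsilon$. Zamir et al. [3] remove the logarithms for one unconstrained reward, when $\varepsilon$ is small and $\delta\ge e^{-HSB}$. Applying their result here through a search over Lagrange multipliers leaves a factor that grows as $\varepsilon\to0$. Our algorithm needs no such search.

**Reward-free exploration.** Quadratic lower bounds in $S$ are known when the learner must serve all rewards, or exponentially many [7, 9, 10]. Our Markov games have just two rewards, both known.

**Borrowed techniques.** We use median elimination [11], applied to quantiles as in quantile bandits [12]. We also use exploration with $1/n$ bonuses [8], reward shaping by reference value functions [14, 15], optimistic linear programs [16] and log-barrier design [19]. Our bonuses follow the idea of MOSS [13], with a variance-dependent cutoff like that of [3]. The lower bounds use the change of measure of [22], the tree of [17], and a second-moment argument of the kind used for planted partitions [18].

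## 2 Preliminaries

**Bandit games.** The leader has $A$ actions and the follower has $B$. Querying $(a,b)$ returns random rewards $r_1,r_2\in[0,1]$ with means $V_1(a,b)$ and $V_2(a,b)$. Index 1 refers to the leader.

**Best responses and the gap.** Let $V_2^\star(a)=\max_bV_2(a,b)$. Following [1], define
$$\mathsf{BR}_\varepsilon(a)=\{b:V_2(a,b)\ge V_2^\star(a)-\varepsilon\},\qquad \phi_\varepsilon(a)=\min_{b\in\mathsf{BR}_\varepsilon(a)}V_1(a,b),$$
and $\mathsf{gap}_\varepsilon=\max_a\phi_0(a)-\max_a\phi_\varepsilon(a)$.

**Learning goal.** The learner controls both players while sampling. As in [1], it must output $(\hat a,\hat b)$ with
$$\phi_{\varepsilon/2}(\hat a)\ge\max_a\phi_0(a)-\mathsf{gap}_\varepsilon-\varepsilon,\qquad \hat b\in\mathsf{BR}_\varepsilon(\hat a).\tag{1}$$
Our lower bounds hold even for the weaker goal
$$\phi_0(\hat a)\ge\max_a\phi_0(a)-\mathsf{gap}_\varepsilon-\varepsilon=\max_a\phi_\varepsilon(a)-\varepsilon.\tag{2}$$

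**Markov decision processes.** MDPs are episodic, start at a fixed state $s_1$, and may depend on the step $h\in[H]$. At each step a reward pair in $[0,1]^2$ and a next state are drawn independently. A *policy* is a randomized Markov policy, or a finite mixture of these drawn once per episode. Mixtures create no new occupancy measures, so allowing them does not change $\phi_\varepsilon$.

Throughout, $\delta\le1/8$, and $c,C$ denote positive absolute constants.

## 3 Warm-up: bandit games

### 3.1 Selecting from unreliable estimates

Call a random variable $X_a$ a *bracket* for $a$ if
$$\Pr\big[\phi_\varepsilon(a)-\varepsilon/2\le X_a\le\phi_{\varepsilon/2}(a)+\varepsilon/2\big]\ge3/4 .$$
The interval may be wide, so a bracket need not concentrate. We therefore eliminate actions by quantiles.

**Lemma 1 (Selection).** There is a procedure Select that uses $O(m\log(1/\delta))$ independent draws in total from variables $X_1,\dots,X_m$ in $[-\infty,\infty)$ and has the following property. Fix any real $t$, unknown to the procedure, and let $q_j=\Pr[X_j\ge t]$. If $\max_jq_j\ge3/4$, then with probability at least $1-\delta$ it returns an index $j$ with $q_j\ge1/2$.

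**Corollary 2.** Suppose a bracket for any action can be drawn using $N$ samples. Then $O(AN\log(1/\delta))$ samples give $\hat a$ satisfying the inequality in (1) with probability at least $1-\delta$.

*Proof.* Apply Lemma 1 with $t=\max_a\phi_\varepsilon(a)-\varepsilon/2$. For the returned action, the event $\{X_{\hat a}\ge t\}$ intersects the bracket event. Hence $\phi_{\varepsilon/2}(\hat a)+\varepsilon/2\ge t$. ∎

### 3.2 The optimal rate

**Theorem 3 (Bandit games).** For $\varepsilon\in(0,1)$, goal (1) can be met with probability $1-\delta$ using $O(AB\log(1/\delta)/\varepsilon^2)$ samples. For $A\ge2$ and $\varepsilon\le1/24$, meeting (2) with probability $1-\delta$ on every game requires $\Omega(AB\log(1/\delta)/\varepsilon^2)$ samples.

Lemma 1 and Theorem 3 are proved in Appendix A.

## 4 Bandit-RL games

**Setting.** Each leader action $a$ selects an MDP, in which the follower plays a policy $\pi$. The expected total rewards are $V_1(a,\pi)$ and $V_2(a,\pi)$. The definitions of Section 2 apply with $\pi$ in place of $b$, and one sample is one episode.

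### 4.1 Algorithm description

By Corollary 2, the main task is to draw a bracket using $O(H^3SB/\varepsilon^2)$ episodes. Fix $a$ and omit it from the notation.

We first learn a cheap *pilot* model, accurate only to order $\varepsilon^{3/4}$. We use it to shape both rewards, so that its transition errors have only a second-order effect. What remains is to estimate mean rewards, which can be done without a union bound.

The difficulty is the leader's reward. Near-optimal follower policies can have very different value functions for the leader, so no single reference function fits them all. We shape by the solution of one heavily penalized problem. A mixing argument (Lemma B.4) shows that the policies it fits poorly do not matter.

Replace each observed reward by a Bernoulli variable with that mean. There are $Z=HSB$ triples $z=(h,s,b)$. A visit to $z$ yields an outcome $(r_1,r_2,s')$, whose law $P_z$ is supported on $4S$ points. Let $d^\pi(z)$ be the probability that $\pi$ visits $z$. We write $\hat d^\pi$ and $\hat V_i$ for occupancies and values in the pilot, and $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. With a small absolute constant $c_1$, set
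$$\kappa=\frac{\varepsilon}{40},\quad \eta=\frac{\kappa^{3/4}}3,\quad \Lambda=\frac{2\eta}\kappa,\quad \zeta=\Big(\frac{\eta}{7H}\Big)^2,\quad \beta=\frac{c_1\kappa}{H^2},\quad K=\Big\lceil\frac{Z}{\beta^2H^2}\Big\rceil .$$

**Algorithm 1 (one bracket and one candidate response).**

1. *Pilot.* Use Lemma B.2 to obtain a model $\hat P$ and radii $\rho(z)\in[0,2]$. With probability at least $0.98$,
$$D^2(P_z,\hat P_z)\le\rho(z)\ \text{ for all }z,\qquad\langle\hat d^\pi,\rho\rangle\le\zeta\ \text{ for all }\pi.\tag{3}$$

2. *References.* In the pilot, let $U_{2,h}$ be the optimal value functions for $r_2$. Let $\gamma(z)\ge0$ be $U_{2,h}(s)$ minus the optimal action value of $z$. Let $U_{1,h}$ be the pilot's minimal cost-to-go for the cost $r_1+\Lambda\gamma$, attained by a policy $\pi_0$. Put $u_i=U_{i,1}(s_1)$ and
$$\Delta(\pi)=\langle\hat d^\pi,\gamma\rangle=u_2-\hat V_2(\pi),\qquad\Pi_0=\{\pi:\Lambda\Delta(\pi)\le H\}.$$

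3. *Shaping and bonuses.* A visit to $z$ yields the shaped rewards $Y_i=r_i+U_{i,h+1}(s')-U_{i,h}(s)$. Let $\hat\sigma_i^2(z)$ be their variances under $\hat P_z$. For each $z$ put
$$v=1+2\hat\sigma_1^2+2\hat\sigma_2^2+2H^2\rho,\qquad n_0=\frac1{\beta^2v},$$
$$\omega_n=H\ \ (n<H^2),\qquad\omega_n=\min\{H,\ \beta v(n_0/n)^{3/4}\}\ \ (n\ge H^2).$$

4. *Indices.* A *run* consists of $K$ fresh episodes. Before episode $k$, let $n_k(z)$ be the number of visits to $z$ in this run. Let $\bar Y_{i,k}(z)$ be the mean shaped reward in those visits, or $0$ if there are none. Define
$$\underline V_k(\pi)=u_1+\langle\hat d^\pi,\bar Y_{1,k}-\omega_{n_k}\rangle,\qquad\overline V_k(\pi)=u_2+\langle\hat d^\pi,\bar Y_{2,k}+\omega_{n_k}\rangle.$$

5. *First run.* Play $\pi_k\in\arg\max_{\Pi_0}\overline V_k$. Set $\hat m=K^{-1}\sum_k\overline V_k(\pi_k)$. Output a uniformly random $\pi_k$ as the *candidate*.

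6. *Second run.* Play the $\pi_k\in\Pi_0$ that minimizes $\underline V_k$ subject to $\overline V_k\ge\hat m-3\varepsilon/4$, or play $\pi_0$ if this is infeasible. Output $X=K^{-1}\sum_k\underline V_k(\pi_k)$.

Each optimization in steps 5 and 6 is a linear program over pilot occupancies and returns a Markov policy.

**Algorithm 2.** Apply Select to the outputs $X$ of Algorithm 1 to obtain $\hat a$. Draw $R=2\lceil4\log(4/\delta)\rceil$ fresh candidates for $\hat a$. Estimate the follower's value of each from $\lceil16H^2/\varepsilon^2\rceil$ episodes. Return $\hat a$ and the uniform mixture $\hat\pi$ of the better half.

### 4.2 Main result

**Theorem 4 (Bandit-RL games).** Let $\varepsilon\le c/\big(H^2S^2\log^4(eHSB)\big)$. On every bandit-RL game, Algorithm 2 uses at most
$$C\,\frac{H^3SAB\log(1/\delta)}{\varepsilon^2}$$
episodes, runs in polynomial time, and satisfies (1) with probability at least $1-\delta$.

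**Theorem 5 (Lower bound).** Let $A,B\ge2$, $S\ge8$, $H\ge8\log_2S$ and $\varepsilon\le H/100$. Meeting (2) with probability $1-\delta$ on every bandit-RL game requires $cH^3SAB\log(1/\delta)/\varepsilon^2$ episodes.

**Form of the output.** The response $\hat\pi$ is a mixture. If one Markov policy is wanted, estimate every candidate to within $\varepsilon/4$ and keep the best. This adds $O(H^2\log^2(1/\delta)/\varepsilon^2)$ episodes, which is within the bound of Theorem 4 whenever $\delta\ge e^{-HSAB}$.

**Larger $\varepsilon$.** For completeness we record the bound with logarithms, which holds at every accuracy. It follows from [4], and could also be derived from [2].

**Proposition 6.** For every $\varepsilon\in(0,H]$, goal (1) can be met with probability $1-\delta$ using $\tilde O(H^3SAB/\varepsilon^2)$ episodes.

The proofs are in Appendix B.

## 5 Markov games

**Setting.** Now both players act at every step, and transitions and rewards depend on $(h,s,a,b)$. The leader commits to a randomized Markov policy $\pi^a$, which leaves the follower facing an MDP. The definitions of Section 2 apply with $\pi^a$ in place of $a$, and with suprema over $\pi^a$.

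**Theorem 7 (Quadratic lower bound).** Let $A,B\ge2$, $S\ge10^5$, $H\ge8\log_2S$ and $\varepsilon\le1/20$. Meeting (2) with probability $2/3$ on every Markov game requires $cH^3S^2AB/\varepsilon^2$ episodes, even if both rewards are known and deterministic.

**Theorem 8 (Matching upper bound).** For $\varepsilon\in(0,1)$, goal (1) can be met with probability $0.9$ on every Markov game using
$$O\Big(\frac{H^3SAB\,(S+\log(HAB))}{\varepsilon^2}\Big)+\tilde O\Big(\frac{H^5S^3A^2B^2}{\varepsilon}\Big)$$
episodes.

**Where the extra factor comes from.** In our hard games, the leader's actions at $\Theta(S)$ states describe a cut of a graph. Each of $\Theta(HSAB)$ unknown transition laws carries a sign for every edge. The leader can attract the follower only if some law has signs that agree with a cut. Testing one law for this takes $\Omega(SH^2/\varepsilon^2)$ visits.

Theorem 8 makes no claim about running time. Both proofs are in Appendix C.

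## 6 Conclusion

We have determined, up to constants, the cost of learning a Stackelberg equilibrium at small accuracy. It is linear in the number of states when the leader picks an environment, and quadratic when she commits to a Markov policy within one. We do not know whether the logarithms in Proposition 6 can be removed for all $\varepsilon$, or what the rate is for history-dependent commitments.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Put $\gamma_r=(3/4)^{r-1}/32$, $p_1=3/4$ and $p_{r+1}=p_r-2\gamma_r$, so that $p_r\ge1/2$ for all $r$. Let $\delta_r=\delta2^{-r}$.

In round $r$, draw $n_r=\lceil\gamma_r^{-2}\log(3/\delta_r)\rceil$ times from each of the $m_r$ surviving variables. Score each by its $\lceil(p_r-\gamma_r)n_r\rceil$-th largest draw, and keep the $\lceil m_r/2\rceil$ best. Stop when one remains. While $m_r\ge2$ we have $m_r\le4m2^{-r}$, so the number of draws is
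$$O\Big(m\sum_r(8/9)^r(r+\log(1/\delta))\Big)=O(m\log(1/\delta)).$$

Suppose round $r$ starts with an index $j$ having $q_j\ge p_r$. Call $i$ *weak* if $q_i<p_{r+1}$. By Hoeffding's inequality, $j$ scores below $t$ with probability at most $\delta_r/3$. Each weak index scores at least $t$ with probability at most $\delta_r/3$. By Markov's inequality, $m_r/2$ or more weak indices do so with probability at most $2\delta_r/3$.

Suppose $j$ scores at least $t$ and fewer than $m_r/2$ weak indices do. Then either $j$ survives, or all survivors score at least $t$. In both cases some survivor is not weak. Induction and a union bound over $r$ finish the proof. ∎

### A.2 Proof of Theorem 3: upper bound

Fix $a$ and let $\kappa=\varepsilon/16$. From $O(1/\varepsilon^2)$ fresh queries of $b$, form empirical means $\hat V_1(b)$ and $\hat V_2(b)$ that are both within $\kappa$ of the truth with probability $0.95$. Call them *accurate* in that case.

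Apply Select to the variables $\hat V_2(b)$, with $t=V_2^\star-\kappa$. As in Corollary 2, it returns $b'$ with $V_2(b')\ge V_2^\star-2\kappa$. Run at $\hat a$ with failure probability $\delta/2$, this step supplies $\hat b$.

To draw a bracket, run the same step with failure probability $0.05$ and draw a fresh $\hat m=\hat V_2(b')$. With probability $0.9$ we have $\hat m\in[V_2^\star-3\kappa,V_2^\star+\kappa]$. Fix such an $\hat m$, and define
$$Y_b=-\hat V_1(b)\ \text{ if }\hat V_2(b)\ge\hat m-3\varepsilon/4,\qquad Y_b=-\infty\ \text{ otherwise}.$$
Let $t=-\phi_{\varepsilon/2}(a)-\kappa$. For the response attaining $\phi_{\varepsilon/2}(a)$, accurate means imply $Y_b\ge t$. So with probability $0.95$, Select returns $b''$ with $\Pr[Y_{b''}\ge t]\ge1/2$. That event intersects the event of accurate means. Hence
$$V_2(b'')\ge V_2^\star-3\varepsilon/4-4\kappa=V_2^\star-\varepsilon,\qquad V_1(b'')\le\phi_{\varepsilon/2}(a)+2\kappa .$$
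The first inequality gives $V_1(b'')\ge\phi_\varepsilon(a)$. A fresh $\hat V_1(b'')$ is therefore a bracket, with overall success probability at least $0.8$. It costs $O(B/\varepsilon^2)$ queries, and Corollary 2 applies. ∎

### A.3 Proof of Theorem 3: lower bound

We prove a slightly more general statement for later use. Suppose each leader action has $J$ Bernoulli arms, the follower chooses one arm per sample, and both players receive $T$ times its outcome. We claim that for $\varepsilon\le T/24$, goal (2) requires
$$n\ge cAJT^2\log(1/\delta)/\varepsilon^2.\tag{4}$$
The theorem is the case $J=B$, $T=1$.

The rewards are equal, so $\mathsf{gap}_\varepsilon\le\varepsilon$, and (2) permits a loss of at most $2\varepsilon$. Let $\alpha=3\varepsilon/T\le1/8$. In the base game, the arms of action 1 have mean $1/2+\alpha$ and all others have mean $1/2$. Only $\hat a=1$ is correct.

Some arm of another action is pulled at most $n/((A-1)J)$ times in expectation. Raise its mean to $1/2+2\alpha$, which makes $\hat a=1$ incorrect. The KL divergence from the base experiment to the new one is at most $16\alpha^2n/((A-1)J)$. The Bretagnolle–Huber inequality requires it to be at least $\log(1/4\delta)\ge\frac13\log(1/\delta)$. This gives (4). ∎

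## B Proofs for Section 4

We view the outcomes at each triple as an i.i.d. sequence drawn in advance and revealed visit by visit. A triple is visited at most once per episode.

### B.1 Tools and the pilot

We use $\mathrm{TV}\le D$ and $D^2\le\mathrm{KL}$. The identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ give
$$|\mathbb E_pF-\mathbb E_qF|\le2D(p,q)\sqrt{\mathbb E_qF^2}+D^2(p,q)\|F\|_\infty,\tag{5}$$
$$\mathbb E_pF\le2\,\mathbb E_qF+2D^2(p,q)\|F\|_\infty\qquad(F\ge0).\tag{6}$$

We also use [20, Lemma D.2]: for two laws of a finite sequence, $D^2$ is at most 7 times the expected sum of the $D^2$ distances between their one-step conditional laws. The expectation may be taken under either law. For the trajectory laws $\mathbb P^\pi$ and $\hat{\mathbb P}^\pi$, if $D^2(P_z,\hat P_z)\le\rho(z)$ for all $z$, this gives
$$D^2(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le7\min\{\langle d^\pi,\rho\rangle,\langle\hat d^\pi,\rho\rangle\}.\tag{7}$$

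**Lemma B.1 (Shaping).** Consider any model with a reward $r\in[0,1]$, and any functions $0\le U_h\le H-h+1$. Let $g(z)$ and $\sigma^2(z)$ be the mean and variance of $r+U_{h+1}(s')-U_h(s)$. Then every policy satisfies
$$V(\pi)=U_1(s_1)+\langle d^\pi,g\rangle,\qquad\langle d^\pi,\sigma^2\rangle\le5H^2+4H\langle d^\pi,(-g)_+\rangle .$$

*Proof.* The identity follows by telescoping. Let $\mu_h=\mathbb E[U_{h+1}(s_{h+1})\mid z_h]$, so that $U_h(s_h)-\mu_h\le1+(-g(z_h))_+$. Since $U_{H+1}=0$,
$$\mathbb E\sum_h\mathrm{Var}(U_{h+1}\mid z_h)\le\mathbb E\sum_h\big(U_h(s_h)^2-\mu_h^2\big)\le2H\big(H+\langle d^\pi,(-g)_+\rangle\big).$$
Finally, $\sigma^2(z)\le\frac12+2\mathrm{Var}(U_{h+1}\mid z)$. ∎

**Lemma B.2 (Pilot).** For $\zeta\in(0,1)$, one can obtain (3) with probability $0.98$ from $K_0=O(HZS\zeta^{-1}\log^2(2Z/\zeta))$ episodes, in polynomial time.

*Proof.* Let $\iota=4S\log(K_0+1)+\log(100ZK_0)$. Before episode $k$, form the empirical model $\hat P_k$ and set $\rho_k(z)=\min\{2,\iota/n_k(z)\}$. At unvisited triples the model is arbitrary and $\rho_k=2$. Play the policy $\pi_k$ that maximizes $\langle\hat d_k^\pi,\rho_k\rangle$, and call the maximum $W_k$. Return the pair $(\hat P_k,\rho_k)$ with the smallest $W_k$.

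By the method of types, the empirical law of $n$ outcomes has KL divergence above $\iota/n$ from $P_z$ with probability at most $(n+1)^{4S}e^{-\iota}$. So with probability $0.99$ all the radii are valid. In that case (6) and (7), applied to $F=\sum_h\rho_k(z_h)\le2H$, give $W_k\le30H\langle d^{\pi_k},\rho_k\rangle$.

Summing along the visits to each triple,
$$\mathbb E\sum_k\langle d^{\pi_k},\rho_k\rangle\le Z\big(2+\iota(1+\log K_0)\big).$$
By Markov's inequality, with total probability $0.98$ the radii are valid and
$$\min_kW_k\le3000HZ\big(2+\iota(1+\log K_0)\big)/K_0\le\zeta .\qquad∎$$

### B.2 Replacing the true transitions by the pilot's

Through Appendix B.4, condition on a pilot satisfying (3). By (7), $D^2(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le7\zeta$ for every $\pi$. If the constant $c$ in Theorem 4 is small enough, direct substitution gives
$$\varepsilon\le\eta\le1\le\Lambda,\quad4\Lambda\eta\le1,\quad\eta\sqrt{13\Lambda\eta}+\eta^2\le\kappa,\quad\eta^2\le\frac{\kappa}{1000},\quad\beta\le\frac1{3H^3}.\tag{8}$$

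Every state has an action with $\gamma=0$, so $0\le U_{i,h}\le H-h+1$ for both $i$. Thus, given $z$, each $Y_i$ lies in an interval of length $H$ inside $[-H,H]$. Also $u_1=\hat V_1(\pi_0)+\Lambda\Delta(\pi_0)\le H$, so $\pi_0\in\Pi_0$.

Let $g_i(z)$ and $\hat g_i(z)$ be the means of $Y_i$ under $P_z$ and $\hat P_z$. The Bellman equations give
$$\hat g_2=-\gamma,\qquad\hat g_1\ge-\Lambda\gamma.\tag{9}$$
Define the *proxy* values $\tilde V_i(\pi)=u_i+\langle\hat d^\pi,g_i\rangle$. The functions $V_i,\hat V_i,\tilde V_i$ and $\Delta$ are all affine under mixing of policies.

**Lemma B.3.** Every policy satisfies $|V_i-\hat V_i|\le\eta$. Every $\pi\in\Pi_0$ satisfies
$$\langle\hat d^\pi,\hat\sigma_i^2\rangle\le9H^2,\qquad|\tilde V_i-\hat V_i|\le\eta,\qquad|V_i-\tilde V_i|\le\eta\sqrt{\langle\hat d^\pi,|\hat g_i|\rangle+\eta}+\eta^2 .$$

*Proof.* Returns lie in $[0,H]$, so $|V_i-\hat V_i|\le H\sqrt{7\zeta}\le\eta$.

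On $\Pi_0$, (9) gives $\langle\hat d^\pi,(-\hat g_i)_+\rangle\le\Lambda\Delta(\pi)\le H$. The variance bound follows from Lemma B.1.

Applying (5) to $Y_i-\hat g_i$ gives $|g_i-\hat g_i|\le2\sqrt{\rho\hat\sigma_i^2}+H\rho$. By Cauchy–Schwarz,
$$|\tilde V_i-\hat V_i|\le\langle\hat d^\pi,|g_i-\hat g_i|\rangle\le6H\sqrt\zeta+H\zeta\le\eta .$$

Finally, $V_i-\tilde V_i$ is the difference between the expectations of $F=\sum_hg_i(z_h)$ under the two trajectory laws. We have $|F|\le H^2$, and in the pilot
$$\hat{\mathbb E}F^2\le H^2\langle\hat d^\pi,|g_i|\rangle\le H^2\big(\langle\hat d^\pi,|\hat g_i|\rangle+\eta\big).$$
Now apply (5), using $2H\sqrt{7\zeta}\le\eta$ and $7\zeta H^2\le\eta^2$. ∎

**Lemma B.4 (Transfer).** We have $\mathsf{BR}_{2\varepsilon}\subseteq\Pi_0$. Moreover, let $(W,W')$ be either $(V,\tilde V)$ or $(\tilde V,V)$, and let $\pi\in\Pi_0$.

(a) If $W_2(\pi)\ge V_2^\star-2\varepsilon$, then $\Delta(\pi)\le4\eta$ and $|V_2(\pi)-\tilde V_2(\pi)|\le\kappa$.

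(b) If $W_2(\pi)\ge V_2^\star-\varepsilon$, then some $\pi'\in\Pi_0$ satisfies
$$W_1'(\pi')\le W_1(\pi)+\kappa,\qquad W_2'(\pi')\ge W_2(\pi)-2\kappa .$$

*Proof.* (a) Lemma B.3 gives
$$\Delta(\pi)\le(V_2^\star+\eta)-(W_2(\pi)-\eta)\le4\eta .$$
For $W=V$ this step does not need $\pi\in\Pi_0$, so $4\Lambda\eta\le1$ proves the inclusion. Since $\langle\hat d^\pi,|\hat g_2|\rangle=\Delta(\pi)$, we also get $|V_2-\tilde V_2|\le\eta\sqrt{5\eta}+\eta^2\le\kappa$.

(b) Let $G=\hat V_1(\pi)-u_1=\langle\hat d^\pi,\hat g_1\rangle$.

*Case $G\le4\Lambda\eta$.* By (9), $|\hat g_1|\le\hat g_1+2\Lambda\gamma$. Hence $\langle\hat d^\pi,|\hat g_1|\rangle\le12\Lambda\eta$. Lemma B.3 and (8) give $|V_1(\pi)-\tilde V_1(\pi)|\le\kappa$, so $\pi'=\pi$ works.

*Case $G>4\Lambda\eta$.* Put $J=W_1(\pi)-W_1(\pi_0)$. Lemma B.3 gives
$$J\ge G+\Lambda\Delta(\pi_0)-2\eta\ge\Lambda\big(\Delta(\pi_0)+2\eta\big),$$
$$W_2(\pi)-W_2(\pi_0)\le\Delta(\pi_0)+2\eta\le J/\Lambda .$$
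Let $\pi'$ play $\pi_0$ with probability $2\eta/J\le1$, and $\pi$ otherwise. Then $\pi'\in\Pi_0$ and $W_1(\pi')=W_1(\pi)-2\eta$. Since $|W_1-W_1'|\le2\eta$ on $\Pi_0$, we get $W_1'(\pi')\le W_1(\pi)$.

Also $W_2(\pi')\ge W_2(\pi)-2\eta/\Lambda=W_2(\pi)-\kappa$. Part (a) therefore applies to $\pi'$ and gives the second inequality. ∎

### B.3 Analysis of a run

By (6), $\mathrm{Var}_{P_z}Y_i\le\mathbb E_{P_z}(Y_i-\hat g_i)^2\le v(z)$. Also $1\le v\le6H^2$, so $n_0\ge1$ by (8). For $\pi\in\Pi_0$, Lemma B.3 and then (6) give
$$\langle\hat d^\pi,v\rangle\le39H^2,\qquad\langle d^\pi,v\rangle\le78H^2+84\zeta H^3\le80H^2.\tag{10}$$

**Lemma B.5.** Fix $z$ and $i$. Let $e_n$ be the distance from $g_i(z)$ to the mean of the first $n$ shaped rewards, with $e_0=|g_i(z)|$. Then
$$\mathbb E\sup_{n\ge0}(e_n-\omega_n)_+\le C\beta v,\qquad\mathbb E\sum_{n\ge0}(e_n+\omega_n-2\beta v)_+\le C/\beta .$$

*Proof.* We always have $e_n\le H$. For $n\ge H^2$, the centered sum of $n$ shaped rewards has fourth moment at most $3n^2v^2+nH^2v\le4n^2v^2$. We will use $v^2=(\beta v)^4n_0^2$, and the inequality $(x-y)_+\le x^4/y^3$ for $x\ge0$, $y>0$.

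In the supremum, terms with $\omega_n=H$ vanish. Divide the other terms into blocks $m\le n<2m$, where $m=2^jH^2$. Doob's inequality gives
$$\mathbb E\max_{m\le n<2m}e_n^4\le C(\beta v)^4(n_0/m)^2 .$$
Taking $y=\beta v(n_0/2m)^{3/4}$ shows that a block with $m\le n_0$ contributes at most $C\beta v(m/n_0)^{1/4}$. A block with $m>n_0$ contributes at most $\mathbb E\max e_n\le C\beta v(n_0/m)^{1/2}$. Both series are geometric, which proves the first bound.

For the second bound, the terms with $n<H^2$ contribute at most $2H^3\le1/\beta$. Those with $H^2\le n\le n_0$ contribute at most
$$\beta v\sum_{1\le n\le n_0}\big[(n_0/n)^{1/2}+(n_0/n)^{3/4}\big]\le6\beta vn_0=6/\beta .$$
For each remaining term $\omega_n\le\beta v$, so its expectation is at most $\mathbb Ee_n^4/(\beta v)^3\le4\beta v(n_0/n)^2$. These sum to at most $8/\beta$. ∎

**Lemma B.6.** Fix $\pi^\circ\in\Pi_0$ before a run, and let each $\pi_k\in\Pi_0$ be chosen from the past. With probability at least $0.98$, both of the following hold:
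$$\underline V_k(\pi^\circ)\le\tilde V_1(\pi^\circ)+\kappa\quad\text{and}\quad\overline V_k(\pi^\circ)\ge\tilde V_2(\pi^\circ)-\kappa\qquad\text{for all }k,\tag{11}$$
$$\frac1K\sum_k\Big(|\underline V_k(\pi_k)-\tilde V_1(\pi_k)|+|\overline V_k(\pi_k)-\tilde V_2(\pi_k)|\Big)\le\kappa.\tag{12}$$

*Proof.* Uniformly in $k$, each one-sided error in (11) is at most $\sum_z\hat d^{\pi^\circ}(z)\sup_n(e_n-\omega_n)_+$. By Lemma B.5 and (10), this has expectation at most $C\beta H^2$.

For (12), fix $i$ and let $f_k(z)=e_{n_k(z)}+\omega_{n_k(z)}\le2H$. By (6), the error in episode $k$ is at most
$$\langle\hat d^{\pi_k},f_k\rangle\le2\langle d^{\pi_k},f_k\rangle+28\zeta H^2\le2\langle d^{\pi_k},f_k\rangle+\eta^2 .$$
Let $z_h^k$ be the triples visited in episode $k$. Each pair $(z,n_k(z))$ occurs at most once among the visits. So Lemma B.5 and (10) give
$$\mathbb E\sum_k\langle d^{\pi_k},f_k\rangle=\mathbb E\sum_{k,h}f_k(z_h^k)\le\frac{CZ}\beta+2\beta\,\mathbb E\sum_k\langle d^{\pi_k},v\rangle\le C\beta H^2K .$$

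The four nonnegative error bounds thus have total expectation at most $C\beta H^2+2\eta^2$. This is at most $\kappa/50$ when $c_1$ is small. Apply Markov's inequality. ∎

### B.4 Proof of Theorem 4

**First run.** Take $\pi^\circ$ optimal for the follower. Lemma B.4(a) and (11) give $\overline V_k(\pi_k)\ge V_2^\star-2\kappa$ for all $k$. Lemma B.4(a) also implies $\tilde V_2\le V_2^\star+\kappa$ throughout $\Pi_0$. Together with (12), these give $|\hat m-V_2^\star|\le2\kappa$.

By (12), at least nine tenths of the $\pi_k$ have $\tilde V_2(\pi_k)\ge V_2^\star-12\kappa$. For these, $V_2(\pi_k)\ge V_2^\star-13\kappa$. Allowing for failure of the pilot, the candidate lies in $\mathsf{BR}_{\varepsilon/2}$ with probability at least $0.96\cdot0.9>3/4$.

**Second run.** Apply Lemma B.4(b) with $W=V$ to a policy attaining $\phi_{\varepsilon/2}(a)$. This gives $\pi^\circ\in\Pi_0$, independent of the run, with
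$$\tilde V_1(\pi^\circ)\le\phi_{\varepsilon/2}(a)+\kappa,\qquad\tilde V_2(\pi^\circ)\ge V_2^\star-\varepsilon/2-2\kappa .$$
By (11) and $5\kappa\le\varepsilon/4$, this policy is feasible in every episode. Hence $X\le\phi_{\varepsilon/2}(a)+2\kappa$.

Let $\bar\pi\in\Pi_0$ be the uniform mixture of the policies played. By (12),
$$\tilde V_1(\bar\pi)\le X+\kappa,\qquad\tilde V_2(\bar\pi)\ge V_2^\star-3\varepsilon/4-3\kappa .$$
Lemma B.4(b) with $W=\tilde V$ now gives $\pi'\in\mathsf{BR}_\varepsilon$ with $V_1(\pi')\le X+2\kappa$. Hence $X\ge\phi_\varepsilon(a)-2\kappa$.

The pilot and both runs succeed with probability at least $0.94$, so $X$ is a bracket. Corollary 2, with failure probability $\delta/2$, gives the guarantee for $\hat a$.

**The response.** By Hoeffding's inequality, at least half of the $R$ candidates lie in $\mathsf{BR}_{\varepsilon/2}(\hat a)$, except with probability $e^{-R/8}\le\delta/4$. Given the candidates, the average absolute error of their estimates has mean at most $\varepsilon/8$. By McDiarmid's inequality over the individual episodes, it exceeds $\varepsilon/4$ with probability at most $e^{-R/2}\le\delta/4$.

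The total true value of the selected half is at least that of any other half, minus the sum of all absolute errors. Dividing by $R/2$ gives $V_2(\hat a,\hat\pi)\ge V_2^\star(\hat a)-\varepsilon$.

**Cost.** Algorithm 1 is called $O(A\log(1/\delta))$ times, and each call uses
$$2K+K_0=O\Big(\frac{H^3SB}{\varepsilon^2}\Big(1+HS\sqrt\varepsilon\,\log^2\frac{eHSB}{\varepsilon}\Big)\Big)$$
episodes. Write $L=\log(eHSB)$ and $\varepsilon=t/(H^2S^2L^4)$ with $t\le1$. The second term in the inner parentheses is at most $\sqrt t\,(7+\log(1/t))^2=O(1)$. Evaluating the candidates adds $O(H^2\log(1/\delta)/\varepsilon^2)$ episodes. ∎

### B.5 Proof of Theorem 5

We use the following *selector*, adapted from [17]. The follower starts in a waiting state and must leave at one of the first $\lfloor H/8\rfloor$ opportunities. She then steers down a deterministic binary tree of depth $\ell=\lfloor\log_2S\rfloor-3$. Surplus actions duplicate existing ones. A *site* is a leaf together with an arrival step. The selector uses at most $S/4$ states and $H/4$ steps, and it offers $\Omega(HS)$ sites.

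Each pair of a site and a follower action is a Bernoulli arm. It leads to one of two absorbing states, *win* and *lose*. Both players receive 1 in *win* during each of the last $T=\lfloor H/2\rfloor$ steps, and nothing otherwise. Apply (4) with $J=\Omega(HSB)$. ∎

### B.6 Proof of Proposition 6

By [4, Theorem 1], for every $K$ there is a single-reward algorithm with regret $O\big(\sqrt{H^3SBK\log^5(HSBK/\delta)}\big)$ with probability $1-\delta$. After $\tilde O(H^3SB/\varepsilon^2)$ episodes, the mixture of its policies is $\varepsilon$-optimal. By Azuma's inequality, its average return is also within $\varepsilon/24$ of the optimal value. The first fact supplies $\hat\pi$, so it remains to draw a bracket.

For $\lambda\ge0$, let $G(\lambda)=\min_\pi[V_1(\pi)+\lambda(V_2^\star-V_2(\pi))]$. This function is nondecreasing and at most $H$. It equals $H+\lambda V_2^\star-(1+\lambda)V^\lambda$, where $V^\lambda$ is the optimal value for the reward $(1-r_1+\lambda r_2)/(1+\lambda)$. So we can compute $\hat G(\lambda)$ within $(1+\lambda)\varepsilon/12$ of $G(\lambda)$.

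Do this for $\lambda_j=\frac12(4/3)^j$, from $j=0$ until $\lambda_j\ge H/\varepsilon$, with total failure probability $1/4$. Set
$$X=\max_j\big[\hat G(\lambda_j)-2\lambda_j\varepsilon/3\big].$$
Since $G(\lambda)\le\phi_{\varepsilon/2}(a)+\lambda\varepsilon/2$, we have $X\le\phi_{\varepsilon/2}(a)+\varepsilon/12$.

By linear programming duality, $G(\lambda^\star)=\phi_\varepsilon(a)+\lambda^\star\varepsilon$ for some $\lambda^\star\ge0$, and necessarily $\lambda^\star\le H/\varepsilon$. The first $\lambda_j\ge\lambda^\star$ satisfies $\frac34\lambda_j\le\lambda^\star+\frac38$. Thus
$$X\ge G(\lambda^\star)-\tfrac34\lambda_j\varepsilon-\varepsilon/12\ge\phi_\varepsilon(a)-\varepsilon/2 .$$
So $X$ is a bracket, and Corollary 2 applies. ∎

## C Proofs for Section 5

### C.1 A testing problem on a graph

Take a bipartite multigraph with $N$ vertices on each side and $m=256N$ labeled edges. For $w\in\{\pm1\}^m$ and $x\in[0,1]^{2N}$, define
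$$c_w(x)=\frac1m\sum_{e=(u,u')}w_e|x_u-x_{u'}|,\qquad p_w(e,\pm)=\frac{1\pm\alpha w_e}{2m}.$$

**Lemma C.1.** Let $N\ge50$, $\alpha\in(0,1)$ and $k\le N/(20\alpha^2)$. There are a graph and laws $\nu_0,\nu_1$ of $w$ such that:

- $\max_xc_w(x)\le1/8$ almost surely under $\nu_0$;
- $\max_xc_w(x)\ge3/8$ almost surely under $\nu_1$;
- if one draws $w$ and then $k$ independent samples from $p_w$, the two laws of the samples are within total variation $0.1$.

*Proof.* Choose all endpoints independently and uniformly. Let $\nu_0'$ be uniform on $\{\pm1\}^m$. Let $\nu_1'$ be the law of $w_e=-\sigma_u\sigma_{u'}$, where $\sigma$ is a vector of uniform vertex signs. Given the graph, let $t_0$ and $t_1$ be the probabilities that these laws violate the first and second conditions. Let $t_2$ be the total variation distance between their sample laws.

*Bounding $t_0$.* Thresholding $x$ at a uniform level preserves $c_w(x)$ in expectation. So the maximum is attained on $\{0,1\}^{2N}$. Hoeffding's inequality and a union bound give $t_0\le4^Ne^{-m/128}\le0.01$.

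*Bounding $t_1$.* At $x=(1+\sigma)/2$ we have $c_w(x)=(1+\bar w)/2$, where $\bar w$ is the mean of the $w_e$. Averaging also over the graph, $\mathbb E\bar w^2\le1/m+1/N^2$. Hence $\mathbb Et_1\le16(1/m+1/N^2)\le0.01$.

*Bounding $t_2$.* The edge labels of the samples are independent of $w$ and of the graph. Condition on them, and suppose $e$ occurs $k_e$ times. Let $p_e^\pm$ be the law of its observed signs when $w_e=\pm1$.

Under $\nu_0'$ the edges are independent, with laws $q_e=(p_e^++p_e^-)/2$. Write $p_e^\pm/q_e=1\pm\psi_e$. Then $|\psi_e|\le1$, $\mathbb E_{q_e}\psi_e=0$, and
$$\theta_e:=\mathbb E_{q_e}\psi_e^2\le D^2(p_e^+,p_e^-)=2-2(1-\alpha^2)^{k_e/2}\le2k_e\alpha^2 .$$
Thus $\theta=\sum_e\theta_e\le N/10$. With independent $w,w'\sim\nu_1'$, the $\chi^2$ divergence between the sample laws satisfies
$$1+\chi^2=\mathbb E_{w,w'}\prod_e(1+\theta_ew_ew_e').$$

Averaging over the endpoints replaces $w_ew_e'$ by $RR'$, where $R$ and $R'$ are the means of $\sigma_u\sigma_u'$ on the two sides. These are independent averages of $N$ uniform signs. Their sub-Gaussian moment bounds give
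$$\mathbb E(1+\chi^2)\le\mathbb Ee^{\theta RR'}\le\mathbb Ee^{\theta^2R^2/(2N)}\le(1-\theta^2/N^2)^{-1/2}\le1.0051 .$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we get $\mathbb Et_2\le0.04$.

Fix a graph with $t_0+t_1+t_2\le0.06$. Let $\nu_j$ be $\nu_j'$ conditioned on its required property. Conditioning moves the sample law by at most $t_j$ in total variation. ∎

### C.2 Proof of Theorem 7

Set $N=\lfloor S/2000\rfloor$, $T=\lfloor H/2\rfloor$, $\alpha=320\varepsilon/T\le1/4$ and $k=\lfloor N/(20\alpha^2)\rfloor$. Fix the graph and laws of Lemma C.1.

**The games.** Rewards not mentioned below are zero, and surplus actions are duplicates.

1. At step 1 the leader *quits* or *continues*. Quitting pays her $1/2$ and leads to the absorbing state *lose*.
2. At step 2 the follower *exits* or *enters*. Exiting pays the follower $20\varepsilon$ and leads to a uniformly random *edge state* $(e,\pm)$. Entering pays the leader 1 and starts the selector of Appendix B.5.
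3. An *arm* $j$ is a site together with a pair $(a,b)$. There are $J=\Omega(HSAB)$ arms. Arm $j$ leads to an edge state drawn from $p_{w^{(j)}}$.
4. Edge states loop until step $h_0=\lfloor H/8\rfloor+\ell+4$, and then move to an endpoint of their edge. At $(e,+)$ the follower chooses the endpoint. At $(e,-)$ it is uniform.
5. At a vertex, the leader chooses between the absorbing states *win* and *lose*. The follower receives 1 in *win* during each of the last $T$ steps.

This uses at most $S/4+514N+4\le S$ states, and $h_0+1\le H-T$. Only the vectors $w^{(j)}$ are unknown, and an episode pulls at most one arm.

**The follower's values.** Fix a leader policy. Let $q$ be its probability of continuing. Let $x_u$ be its probability of choosing *win* at vertex $u$ at step $h_0+1$. The follower's optimal values at $(e,+)$ and $(e,-)$ are $T\max(x_u,x_{u'})$ and $T(x_u+x_{u'})/2$. They differ by $T|x_u-x_{u'}|/2$.

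Let $\bar V$ be the average of these values over all edge states. Exiting is worth $\bar V+20\varepsilon$ to the follower. An arm with signs $w$ is worth
$$\bar V+\tfrac14\alpha T\,c_w(x)=\bar V+80\varepsilon\,c_w(x).$$

**World 0.** Draw all the $w^{(j)}$ independently from $\nu_0$. Under every leader policy, each arm is worth at most $\bar V+10\varepsilon$. An exact best response therefore exits, and $\phi_0(\pi^a)=(1-q)/2$. Quitting has $\phi_\varepsilon=1/2$. So (2) forces $q\le2\varepsilon<1/2$.

**World $j$.** Draw $w^{(j)}$ from $\nu_1$ instead. The leader can continue, play the action of arm $j$ at its site, and choose $x$ with $c_{w^{(j)}}(x)\ge3/8$. Entering is then worth at least $\bar V+30\varepsilon$. Every $\varepsilon$-best response exits with probability at most $1/10$, so $\sup\phi_\varepsilon\ge0.9$. Every leader policy has $\phi_0(\pi^a)\le(1+q)/2$. So (2) forces $q\ge0.8-2\varepsilon>1/2$.

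**Coupling.** For a successful algorithm, the probability that its output has $q>1/2$ differs by at least $1/3$ between worlds 0 and $j$.

Draw the outcome sequence of every arm in advance. By Lemma C.1, we can couple the two worlds so that the first $k$ outcomes of arm $j$ agree with probability at least $0.9$, while all other randomness is shared. Let $n_j$ be the number of pulls of arm $j$ in world 0. The two executions coincide if those outcomes agree and $n_j\le k$. Hence $\Pr[n_j>k]\ge1/3-0.1>1/5$.

Summing over the arms, the number of episodes satisfies
$$n\ge\sum_j\mathbb En_j\ge Jk/5=\Omega(H^3S^2AB/\varepsilon^2).\qquad∎$$

### C.3 Proof of Theorem 8

Treat $(a,b)$ as one action, so that $Z=HSAB$, and binarize the rewards as before. Let $\iota=S+\log Z$. Run Lemma B.2 with $\zeta=c\varepsilon/(H^2Z)$, which costs the second term in the theorem.

**Sampling.** Choose a policy $\nu$ that maximizes $\sum_z\log\hat d^\nu(z)$, where the sum is over triples reachable in the pilot. First-order optimality gives $\sum_z\hat d^\pi(z)/\hat d^\nu(z)\le Z$ for every $\pi$. Play $\nu$ for $K=\lceil CH^2Z\iota/\varepsilon^2\rceil$ episodes, and let $\check P$ be the resulting empirical model.

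By [21], the empirical law $p_n$ of $n$ draws from a law $p$ on $j$ points satisfies
$$\Pr[n\,\mathrm{KL}(p_n\|p)>t]\le e^{-t}\big(et/(j-1)\big)^{j-1}\qquad(t>j-1).$$
Apply this conditionally on each visit count, with $t=O(\iota)$. By Chernoff's bound, with probability $0.99$ every $z$ with $Kd^\nu(z)\ge8\log(100Z)$ is visited at least $Kd^\nu(z)/2$ times. For the other triples use $D^2\le2$. Thus, with probability $0.98$,
$$\check\rho(z):=D^2(P_z,\check P_z)=O\Big(\frac{\iota}{Kd^\nu(z)}\Big)\qquad\text{for all }z .$$

**Uniform evaluation.** Fix a deterministic Markov joint policy $\pi$. Call $z$ *good* if $0<d^\pi(z)\le4\hat d^\pi(z)$ and $\hat d^\nu(z)\le4d^\nu(z)$. Then $\sum_{\rm good}d^\pi/d^\nu\le16Z$, so
$$\xi:=\sum_{\rm good}d^\pi\check\rho=O(Z\iota/K).$$

By (7) and data processing at each step, $\sum_z(\sqrt{d}-\sqrt{\hat d})^2\le7H\zeta$ for both $\pi$ and $\nu$. Also, $p>4q$ implies $p\le4(\sqrt p-\sqrt q)^2$. Since $\hat d^\pi\le Z\hat d^\nu$, the triples that are not good have $d^\pi$-mass at most
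$$28H\zeta+4Z\cdot28H\zeta\le140HZ\zeta .$$

Apply Lemma B.1 in the true model, taking $U$ to be the value function of $\pi$ for $r_i$ under $\check P$. Then $|V_i(\pi)-\check V_i(\pi)|\le\mathcal E:=\langle d^\pi,|g|\rangle$. At the actions of $\pi$, the shaped reward has mean zero under $\check P$. So (5) gives $|g|\le2\sqrt{\check\rho\sigma^2}+H\check\rho$. Use this on good triples and $|g|\le H$ elsewhere:
$$\mathcal E\le2\sqrt{\xi(5H^2+4H\mathcal E)}+H\xi+140H^2Z\zeta .$$
Hence $\mathcal E=O(H\sqrt\xi+H\xi+H^2Z\zeta)\le\varepsilon/8$, for suitable constants in $K$ and $\zeta$.

Every pair of player policies is a mixture of deterministic Markov joint policies, with weights that do not depend on the model. So the same error bound holds for all pairs.

**Output.** We finish with the plug-in argument of [1]. For each leader policy, the set of $3\varepsilon/4$-best responses in $\check P$ contains $\mathsf{BR}_{\varepsilon/2}$ and is contained in $\mathsf{BR}_\varepsilon$. Therefore
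$$\phi_\varepsilon-\varepsilon/8\le\check\phi_{3\varepsilon/4}\le\phi_{\varepsilon/2}+\varepsilon/8 .$$
Any $\varepsilon/2$-maximizer of $\check\phi_{3\varepsilon/4}$, together with a best response to it in $\check P$, satisfies (1). ∎
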